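# What Is the Total Cost of Quasi Linear Contraction Fixed Points in Weighted Sobolev Spaces?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst case cost of computing, to within $\varepsilon$, one value of the fixed point of a quasi linear contraction on $[0,1]^d$. The payoffs range over a ball of a weighted Sobolev space. The transition densities may depend on the action and belong to the class introduced by Rust, Traub and Woźniakowski. We charge for operations and for bits of precomputed data. Let $p_\gamma<1$ be the sum-exponent of the weights and let $p^*=\max(1,2p_\gamma)$. If the nonlinearity has Gevrey index below $\frac12+\frac1{2p_\gamma}$, then the exponent of $\varepsilon^{-1}$ in the cost, uniformly in $d$, is exactly $p^*$. For every quasi linear nonlinearity it is at most $2p^*$. If the index is above the threshold and the weights decay like a power, it is at least 2. For power weights with $p_\gamma\le1/2$ the exponent therefore jumps from 1 to 2 at the threshold. It is 1 for the Fredholm equation and for the logit smoothed Bellman equation, and 2 for the Bellman equation. The bound of Rust, Traub and Woźniakowski was 2, for the linear equation and $p_\gamma\le1/4$.

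## 1 Introduction

This paper is about the total cost of approximating $V^*(s^*)$, where $s^*$ is a point of $S_d=[0,1]^d$ and $V^*$ is the fixed point of

$$\Gamma(V)(s)=f\big(\pi_1(s)+\beta E_1V(s),\dots,\pi_m(s)+\beta E_mV(s)\big),\qquad E_kV(s)=\int_{S_d}V(t)\,p_k(t|s)\,dt. \tag{1}$$

Here $\beta\in(0,1)$ is a discount factor, and action $k$ has payoff $\pi_k$ and transition density $p_k$. A linear $f$ gives the Fredholm equation of asset pricing, and $f=\max$ gives the Bellman equation. The function $f(x)=\theta\ln\sum_k e^{x_k/\theta}$, $\theta>0$, gives the logit smoothed Bellman equation of dynamic discrete choice. We want deterministic error guarantees and bounds that do not depend on $d$.

Rust, Traub and Woźniakowski (2002), henceforth RTW, obtained such bounds for data in a weighted Sobolev space. Their Theorem 7 assumes that the weights have sum-exponent $p_\gamma\le1/4$ and that all actions have the same density, which makes (1) a linear equation. Their algorithm uses about $\varepsilon^{-1}$ payoff evaluations, but about $\varepsilon^{-2}$ operations and as many precomputed integrals. They point out that the exponents of evaluations and of operations may differ, name the precomputed integrals as a drawback, and leave the Bellman equation open.

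We determine when the larger exponent is needed. We keep their class of densities, allow the density to depend on the action, and let the payoffs range over a ball of their space. Our cost is the number of steps plus the number of precomputed bits. Some charge for precomputation is necessary, since with an unlimited free table one could round the data and look up the answer; see Novak and Woźniakowski (1999) on nonuniform algorithms. For $p_\gamma<1$ put

$$p^*=\max(1,2p_\gamma),\qquad \sigma_\gamma=\frac12+\frac1{2p_\gamma}.$$

Let $\sigma_f$ be the Gevrey index of $f$. It equals 1 if $f$ is analytic and $\infty$ if $f$ is not infinitely differentiable. We prove the following for every $\delta>0$.

* If $\sigma_f<\sigma_\gamma$, the total cost is $O(\varepsilon^{-p^*-\delta})$, and $p^*$ cannot be lowered. If the densities are also smooth in $t$, the same bound holds with no precomputed integrals.
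* For every quasi linear $f$, it suffices to use $O(\varepsilon^{-p^*-\delta})$ payoff evaluations and total cost $O(\varepsilon^{-2p^*-\delta})$.
* If $\sigma_f>\sigma_\gamma$ and the weights decay like a power, the exponent of the total cost is at least 2. This bound holds for the stored data alone.

For example, take the weights $\gamma_j=j^{-2}$. The exponent is 1 if $\sigma_f<3/2$ and 2 if $\sigma_f>3/2$, although about $\varepsilon^{-1}$ evaluations suffice in both cases.

We now relate this to later work. Chow and Tsitsiklis (1989) and Rust (1997) are discussed in RTW. Bray (2022) showed how restrictive the assumptions of Rust's randomized method are. Beck, Jentzen, Kleinberg and Kruse (2023) obtained polynomial cost for arbitrary transition laws, and Grill et al. (2019) showed that smoothing the maximum helps simulation. These guarantees are probabilistic. For linear equations in the worst case, Dick, Kritzer, Kuo and Sloan (2007) treated convolution kernels, and Werschulz and Woźniakowski (2012) studied the information complexity. The number of function values needed for $L_2$ approximation is now well understood, see Dolbeault, Krieg and Ullrich (2023). Our bound on the number of payoff evaluations, taken alone, follows readily from that theory. We know of no earlier determination of the total cost for nonlinear $f$.

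Several of our tools are borrowed. Restricting a kernel to a hyperbolic cross is a standard device for Fredholm equations in fixed dimension, see Pereverzev (1996) and Frank and Heinrich (1994). Product and order dependent weights come from Kuo, Schwab and Sloan (2012), and were used for Gevrey integrands by Chernov and Lê (2023). Our sample points are a dyadic version of the multiple lattices of Kämmerer (2019); see Pan et al. (2026) for related fast methods with nearly optimal worst case error. The lower bound builds on Li, Wang and Woodruff (2019). They used the eigenfunctions of convolution on the Boolean cube to show that about $\varepsilon^{-2}$ bits are needed to represent sums such as $\sum_i|\langle a_i,x\rangle|$. For $f=\max$ our bound is an adaptation of theirs. The new points are that it holds for every $f$ above $\sigma_\gamma$, and that an algorithm of cost $O(\varepsilon^{-p^*-\delta})$ exists for every $f$ below the same number.

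Section 2 defines the problem and Section 3 collects the approximation tools. Sections 4 and 5 give the algorithms for smooth and for general $f$. Section 6 proves the lower bounds and ends with the main theorem, Theorem 5. Section 7 returns to the asset pricing example of RTW, and Section 8 lists limitations. Two technical proofs are in the appendix.

## 2 The Quasi Linear Contraction Problem and Its Cost

**Definition 1.** A function $f:\mathbb R^m\to\mathbb R$ is *quasi linear* if it is nondecreasing in each argument and $f(x_1+c,\dots,x_m+c)=f(x)+c$ for all real $c$. It belongs to the Gevrey class $G^\sigma$ if it is $C^\infty$ and on each compact set $|\partial^\alpha f|\le A^{|\alpha|+1}(|\alpha|!)^\sigma$ for some $A$ and all $\alpha$. Its *Gevrey index* is $\sigma_f=\inf\{\sigma\ge1:f\in G^\sigma\}$, with $\inf\emptyset=\infty$.

**Examples.** Linear functions and the logit smoothed maximum have index 1. The maximum of $m\ge2$ variables has index $\infty$. The social surplus function $f(x)=\mathbb E\max(x_1+\xi,x_2)$ has the index of the density of the shock $\xi$, so intermediate indices also occur.

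A quasi linear $f$ is 1-Lipschitz in the maximum norm. Hence $\Gamma$ is a $\beta$-contraction in the supremum norm $\|\cdot\|$ on bounded measurable functions. Subtracting $f(0)$ from $f$ changes $V^*$ by a constant, so we assume $f(0)=0$. We write $\|\cdot\|_2$ for the $L_2$ norm and $|\cdot|$ for the Euclidean norm.

Let $\gamma_{d,1}\ge\dots\ge\gamma_{d,d}>0$ and $\gamma_u=\prod_{j\in u}\gamma_{d,j}$. The weighted Sobolev space $F=F_{d,\gamma}$ consists of the functions

$$g(x)=\sum_{u\subset\{1,\dots,d\}}\int_{[0,x_u]}g_u(t_u)\,dt_u,\qquad \|g\|_F^2=\sum_u\gamma_u^{-1}\|g_u\|_2^2<\infty, \tag{2}$$

where $g_\emptyset=g(0)$. We assume throughout that

$$p_\gamma=\inf\Big\{\tau>0:\ \sup_d\sum_j\gamma_{d,j}^\tau<\infty\Big\}<1 .$$

Then $\|g\|\le\prod_j(1+\gamma_{d,j})^{1/2}\|g\|_F\le C_\gamma\|g\|_F$. If $p_\gamma=0$ we read $\sigma_\gamma=\infty$.

The class $P_L$ of RTW consists of the transition densities with

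$$\sup_s\|p(\cdot|s)\|_2\le L,\qquad \int_{S_d}\|p(t|\cdot)\|_F^2\,dt\le L^2 .$$

We call the data *admissible* if $p_k\in P_L$ and $\|\pi_k\|_F\le B$ for all $k$. By the Cauchy–Schwarz inequality,

$$\|E_kU\|\le L\|U\|_2,\qquad \|E_kU\|_F\le L\|U\|_2 . \tag{3}$$

We use the absolute error, since $V^*$ need not belong to $F$. The relative error criterion of RTW is treated in Corollary 1.

**Definition 2.** An *algorithm* is a finite binary string of instructions and rational constants, run on a fixed deterministic machine with exact real arithmetic. The string may depend on everything except the payoffs. A *step* is an arithmetic operation, a comparison, a memory access, or an evaluation of $f$ or of a payoff. We denote by $n_1$ the largest number of payoff evaluations, and by $n_2$ the largest number of steps plus the length of the string.

If a payoff evaluation costs $c(d)$, the cost is at most $c(d)n_1+n_2$. Setting up the $d$ coordinates of the argument is regarded as part of the evaluation. Our sample points do not depend on the payoffs, and each coordinate is generated by $O(\ln^3\varepsilon^{-1})$ operations.

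**Definition 3.** The *strong exponent of total cost* $q(f,\gamma)$ is the infimum of the numbers $q$ with the following property. For all $B,L\ge1$ there is a $C$ such that, for all $d$, $\varepsilon\in(0,1/2)$, $s^*\in S_d$ and $p_1,\dots,p_m\in P_L$, some algorithm with $n_2\le C\varepsilon^{-q}$ approximates $V^*(s^*)$ to within $\varepsilon$ for all admissible payoffs.

Constants $C,c>0$ may change from line to line. They may depend on $f,m,\beta,\gamma,B,L$ and on auxiliary exponents, but never on $d$, $\varepsilon$, $s^*$ or the particular data.

Both of our algorithms perform successive approximations with errors that are small in $L_2$. Note that $\|V^*\|\le C_\gamma B/(1-\beta)$, and put

$$M_0=1+2C_\gamma B/(1-\beta),\qquad M=B+LM_0 .$$

**Lemma 1.** *Let $U_0=0,U_1,\dots,U_T$ be bounded functions such that $\|U_{i+1}-\Gamma U_i\|_2\le\eta\le(1-\beta)/(2L)$ for $i<T$. Then*

$$\|\Gamma U_T-V^*\|\le\beta^T\|V^*\|+\frac{L\eta}{1-\beta},\qquad \|U_T\|_2\le M_0,\qquad \|\pi_k+\beta E_kU_T\|_F\le M .$$

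*Proof.* Let $e_i=\|\Gamma U_i-V^*\|$. Then $e_0\le\|V^*\|$, and (3) gives

$$e_{i+1}\le\|\Gamma U_{i+1}-\Gamma\Gamma U_i\|+\beta e_i\le L\eta+\beta e_i .$$

This proves the first bound. The second follows from $\|U_{i+1}\|_2\le\eta+e_i+\|V^*\|$, and the third from (3). ∎

## 3 Fast Approximation in Weighted Spaces

Fix $r$ with $1/2<r<1/p^*$. In the *smooth case* $\sigma_f<\sigma_\gamma$ fix $\sigma\in(\sigma_f,\sigma_\gamma)$, and otherwise let $\sigma=1$. In both cases $\rho=2\sigma-1<1/p_\gamma$. Choose $a$ and $\alpha$ with

$$\max(r,\rho/2)<a<1/(2p_\gamma),\qquad r<\alpha<1 .$$

Since the weights are ordered, $\gamma_{d,j}\le C_0j^{-2a}$. Increasing the weights enlarges the set of admissible data. For the upper bounds we may therefore assume that $\gamma_{d,j}=\gamma_j=C_0j^{-2a}$.

Let $x_{j,i}$ be the $i$th binary digit of $x_j\in[0,1)$. Each finite set $D$ of positions $(j,i)$ defines a Walsh function $w_D(x)=\prod_{(j,i)\in D}(-1)^{x_{j,i}}$. These functions form an orthonormal basis of $L_2(S_d)$. Let $u$ be the set of variables occurring in $D$, and let $i_j$ be the largest $i$ with $(j,i)\in D$. For a constant $K$ put

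$$\lambda_D=K^{|u|}(|u|!)^\rho\,\gamma_u\prod_{j\in u}4^{-\alpha i_j}.$$

Number the Walsh functions $w_1,w_2,\dots$ so that $\lambda_1\ge\lambda_2\ge\cdots$. Define $\|g\|_\lambda^2=\sum_l\hat g_l^2/\lambda_l$, where $\hat g_l=\int gw_l$.

**Lemma 2.** *For a sufficiently large $K$, independent of $d$, the following hold.*

*(a) $cl^{-2}\le\lambda_l\le Cl^{-2r}$, and $\lambda_D\le Cj^{-2a}4^{-\alpha i}$ whenever $(j,i)\in D$.*

*(b) $\|g\|_\lambda\le C\|g\|_F$ for $g\in F$.*

*(c) In the smooth case, $\|f(Q_1,\dots,Q_m)\|_\lambda\le C$ whenever all $\|Q_k\|_F\le M$.*

The proof is in Section 9.1. The threshold $\sigma_\gamma$ arises here. Composition with $f$ costs only the factor $(|u|!)^{2\sigma-1}$, which the weights can absorb when $2\sigma-1<1/p_\gamma$.

Let $\Pi_j$ be the orthogonal projection onto the span of $w_1,\dots,w_{2^j}$. Put $\Pi_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. By (a),

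$$\|\Delta_jg\|_2+\|g-\Pi_jg\|_2\le C2^{-jr}\|g\|_\lambda . \tag{4}$$

From now on $n=2^b$, and $W_n$ is the range of $\Pi_b$. Elements of $W_n$ are stored by their coefficients.

**Lemma 3.** *Let $\delta>0$ and let $n$ exceed a suitable constant. There are a list $X$ of $4bn$ points and a linear map $\mathcal R:\mathbb R^X\to W_n$ with the following properties, where $\|v\|_X^2=(4n)^{-1}\sum_{x\in X}v(x)^2$.*

*(a) $\|\mathcal Rv\|_2\le\|v\|_X$ for all $v$, and $\|g\|_X\le Cn^\delta\|g\|_2$ for $g\in W_n$.*

*(b) For continuous $g$ and $0\le i\le b$,*

$$\|g-\Pi_ig\|_X\le Cn^\delta2^{-ir}\|g\|_\lambda,\qquad \|g-\mathcal Rg\|_2\le Cn^{\delta-r}\|g\|_\lambda .$$

*(c) With $O(nb^3)$ steps and stored bits one can apply $\mathcal R$, or evaluate an element of $W_n$ on all of $X$.*

The proof is in Section 9.2.

By Lemma 2 and (4) there are powers of two $H_j\le C2^{-jr}$ such that

$$\|\Delta_jg\|_2\le H_j\quad\text{for all } j. \tag{5}$$

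This holds for every $g$ with $\|g\|_F\le M$ and, in the smooth case, for every composition in Lemma 2(c). For $U\in W_n$, let $\operatorname{clip}U$ be obtained by deleting each block $\Delta_jU$ whose $L_2$ norm exceeds $2H_j$. If $g$ satisfies (5), then

$$\|\operatorname{clip}U-g\|_2\le\|U-g\|_2, \tag{6}$$

because a deleted block has $\|\Delta_j(U-g)\|_2\ge H_j\ge\|\Delta_jg\|_2$.

## 4 Smooth Quasi Linear Functions

Assume that $\sigma_f<\sigma_\gamma$, and fix $\delta<r/2$. We replace $E_k$ by

$$\tilde E_k=\sum_{j=0}^b\Pi_{b-j}E_k\Delta_j .$$

Its matrix has at most $(b+1)n$ nonzero entries. They are Walsh coefficients of $p_k$, regarded as a function of $2d$ variables, and they lie in $[-1,1]$.

Let $A_k$ be a matrix with the same pattern, and let $a_k\in\mathbb R^n$. We require

$$\|A_k-\beta\tilde E_k\|_{\rm Frob}\le Cn^{\delta-r},\qquad \big|a_k-(\beta E_kw_l(s^*))_{l\le n}\big|\le Cn^{\delta-r}. \tag{7}$$

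Storing the exact entries rounded to $O(b)$ bits achieves this.

The algorithm evaluates the payoffs on $X$ and at $s^*$. It sets $U_0=0$ and $T=\lceil\ln n/\ln\beta^{-1}\rceil$. For $i<T$ it computes

$$v_i=f(\pi_1+A_1U_i,\dots,\pi_m+A_mU_i)\ \text{ on } X,\qquad U_{i+1}=\operatorname{clip}\mathcal Rv_i . \tag{8}$$

It returns $f\big((\pi_k(s^*)+a_k\cdot\hat U_T)_{k\le m}\big)$.

**Theorem 1.** *Let $p_\gamma<1$ and $\sigma_f<\sigma_\gamma$. For every $q>p^*$, algorithm (8) with suitable parameters has error at most $\varepsilon$ on admissible data, and $n_2\le C\varepsilon^{-q}$.*

*Proof.* Every iterate $U=U_i$ satisfies $\|\Delta_jU\|_2\le2H_j$, and hence $\|U\|_2\le C$. We have

$$(E_k-\tilde E_k)U=\sum_{j=0}^b(I-\Pi_{b-j})E_k\Delta_jU .$$

By (3) and Lemma 2(b), $\|E_k\Delta_jU\|_\lambda\le C2^{-jr}$. Lemma 3 and (7) now give

$$\|(\beta E_k-A_k)U\|_X\le C\sum_{j=0}^bn^\delta2^{-(b-j)r}2^{-jr}+Cn^{2\delta-r}\le Cn^{2\delta-r}.$$

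Since $f$ is Lipschitz, $\|v_i-\Gamma U_i\|_X\le Cn^{2\delta-r}$.

We show by induction that $\|U_{i+1}-\Gamma U_i\|_2\le\eta=C'n^{2\delta-r}$ for large $n$. If this holds for the preceding indices, then Lemma 1 gives $\|\pi_k+\beta E_kU_i\|_F\le M$. Thus $\Gamma U_i$ is a composition covered by Lemma 2(c). By (6) and Lemma 3,

$$\|U_{i+1}-\Gamma U_i\|_2\le\|v_i-\Gamma U_i\|_X+\|\mathcal R\Gamma U_i-\Gamma U_i\|_2\le C'n^{2\delta-r}.$$

The constant $C'$ does not depend on $i$, since the induction hypothesis enters only through the bound $M$. This closes the induction.

By (7), the output differs from $\Gamma U_T(s^*)$ by at most $Cn^{\delta-r}$. By Lemma 1, its error is at most $Cn^{2\delta-r}$. Lemma 3(c) gives $n_2=O(nb^4)$. It remains to choose $r$ and $\delta$ with $1/(r-2\delta)<q$, and $n$ of order $\varepsilon^{-1/(r-2\delta)}$. ∎

The precomputed integrals can be avoided if the densities are smooth in both arguments.

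**Theorem 2.** *Let $p_\gamma<1$, $\sigma_f<\sigma_\gamma$ and $q>p^*$. Allow an evaluation of a density as a step. For each $d$ and $\varepsilon$ there is a single algorithm with $n_2\le C\varepsilon^{-q}$ that takes $s^*$ as an input and has error at most $\varepsilon$ whenever $\|\pi_k\|_F\le B$ and $\|p_k\|_{F\otimes F}\le L$ for all $k$.*

*Proof.* The sections of $p_k$ in either argument have $F$-norm at most $CL$. Hence $p_k\in P_{L'}$ for a constant $L'$, which we use in place of $L$. It suffices to produce $A_k$ and $a_k$ satisfying (7).

The space $F\otimes F$ is the space (2) in $2d$ variables with weights $\gamma_1,\gamma_1,\gamma_2,\gamma_2,\dots$, and the $j$th of these is $O(j^{-2a})$. Apply Lemmas 2(b) and 3 in that space. With $O(nb^3)$ steps they give a Walsh polynomial with $n$ terms within $Cn^{\delta-r}$ of $p_k$ in $L_2(S_{2d})$. Keep its coefficients on the pattern of $\tilde E_k$, and multiply them by a rounded value of $\beta$. By Parseval's identity this is a valid $A_k$. In the same way $a_k$ is obtained from $\mathcal Rp_k(\cdot|s^*)$. ∎

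In the setting of Theorem 7 of RTW no iteration is needed, and we can retain their error criterion.

**Corollary 1.** *Let $p_\gamma<1$ and $q>p^*$, and let $f$ be any quasi linear function. Suppose that all actions have the same density $p\in P_L$ and that $\pi=f(\pi_1,\dots,\pi_m)\in F$. Then error $\varepsilon\max(\|V^*\|,\|V^*\|_F)$ is achieved with $n_2\le C\varepsilon^{-q}$.*

*Proof.* Here $V^*(s^*)=\pi(s^*)+\Phi(\pi)$, where $\Phi(\pi)=\sum_{i\ge1}\beta^iE^i\pi(s^*)$. By (3), $|\Phi(g)|\le L\|g\|_2/(1-\beta)$. Store the rounded numbers $\Phi(w_l)$ for $l\le n$, and return $\pi(s^*)+\Phi(\mathcal R\pi)$. The error is at most $Cn^{\delta-r}\|\pi\|_F$. Finally, $\pi=V^*-\beta EV^*$ gives $\|\pi\|_F\le\|V^*\|_F+L\|V^*\|$. ∎

## 5 General Quasi Linear Functions

When $f$ has kinks, Lemma 2(c) is not available. The arguments $\pi_k+\beta E_kU$ of $f$ still belong to $F$, so we iterate on them.

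Let $\mathcal Q$ be the finite set of $Q=(Q_1,\dots,Q_m)\in W_n^m$ whose coefficients are multiples of $n^{-2}$ and which satisfy $\|\Delta_jQ_k\|_2\le2H_j$ for all $j$ and $k$. We need an integration rule that is accurate for all $Q\in\mathcal Q$ at once. We combine multilevel sampling, see Heinrich (1998), with the median of means, see Nemirovsky and Yudin (1983), and fix the random points by a union bound.

**Lemma 4.** *Let $0\le i\le b$. Let $G:S_d\to\mathbb R^\nu$ with $\nu\le2^i$ and $g=(\int|G|^2)^{1/2}\le C2^{-ir}$. There is a deterministic algorithm with $O(n^2b^3)$ steps and bits which, for every $Q\in\mathcal Q$, computes $\int f(Q)G$ with Euclidean error at most $Cbn^{-r}$.*

*Proof.* We may assume $g>0$. Write

$$f(Q)=\sum_{j=0}^bY_j,\qquad Y_j=f(\Pi_jQ)-f(\Pi_{j-1}Q).$$

Then $\|Y_j\|_2\le C2^{-jr}$ and $\|Y_j\|\le C2^{j/2-jr}\le C$. As $Q$ ranges over $\mathcal Q$, there are at most $\exp(Cb2^j)$ different functions $Y_j$. If $i+j>b$, then $|\int Y_jG|\le Cn^{-r}$, and we omit the term.

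Let $i+j\le b$. Draw $t$ from the density $\varrho=(1+|G|^2/g^2)/2$, which satisfies $|G|/\varrho\le g$ and $|G|^2/\varrho\le2g^2$. The vector $Y_j(t)G(t)/\varrho(t)$ has mean $z=\int Y_jG$. Its second moment is at most $2g^2\|Y_j\|_2^2\le C4^{-(i+j)r}$.

An average of $\lceil4^{(b-i-j)r}\rceil$ independent copies therefore has mean square error at most $Cn^{-2r}$. By Chebyshev's inequality it is within $C_1n^{-r}$ of $z$ with probability at least $7/8$. Call such an average *good*.

Take an odd number $N$ of independent averages. By Hoeffding's inequality, fewer than $3N/4$ of them are good with probability at most $e^{-N/32}$. For a suitable $N=O(b2^j)$ there is thus one choice of points for which at least $3N/4$ averages are good for every $Q\in\mathcal Q$. Fix these points.

The algorithm takes the coordinatewise median of the averages. Let $e$ be its error. In each coordinate $\iota$, at least half of the averages deviate from $z_\iota$ by $|e_\iota|$ or more, and at least $N/4$ of these are good. Summing squared deviations over the good averages and all coordinates gives

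$$\tfrac14N|e|^2\le NC_1^2n^{-2r}.$$

Hence $|e|\le2C_1n^{-r}$.

For each point $t$ we store the signs $w_l(t)$, $l\le2^j$, and the bounded vector $G(t)/\varrho(t)$ rounded to multiples of $n^{-2}$. The rounding moves the median by at most $Cn^{-3/2}$. Since $r<1$, the number of bits and steps, including sorting, is at most

$$Cb^2\,2^j\,4^{b-i-j}(2^i+2^j)\le Cb^2n^2 .$$

Summing over $j$ completes the proof. ∎

**Theorem 3.** *Let $p_\gamma<1$, let $f$ be any quasi linear function, and let $q>p^*$. Error $\varepsilon$ on admissible data is achieved with $n_1\le C\varepsilon^{-q}$ and $n_2\le C\varepsilon^{-2q}$.*

*Proof.* Apply Lemma 4 with $G(t)$ equal to the coefficient vector of $\beta\Delta_ip_k(t|\cdot)$. Its hypothesis follows from (4), Lemma 2(b) and the definition of $P_L$. Doing this for $0\le i\le b$, we obtain maps $\hat E_k:\mathcal Q\to W_n$ with

$$\|\hat E_k(Q)-\beta\Pi_bE_kf(Q)\|_2\le Cb^2n^{-r}.$$

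Start with $Q^0=0$. Let $Q_k^{i+1}$ be $\operatorname{clip}\big(\mathcal R\pi_k+\hat E_k(Q^i)\big)$, with its coefficients rounded toward zero to multiples of $n^{-2}$. Each rounding takes $O(b)$ steps by bisection, and $Q^{i+1}\in\mathcal Q$. Put $U_i=f(Q^i)$, so that $U_0=0$.

We again use induction. If Lemma 1 applies to $U_0,\dots,U_i$, then $\|E_kU_i\|_F\le LM_0$, and $\pi_k+\beta E_kU_i$ satisfies (5). By (4), (6) and Lemma 3(b),

$$\|Q_k^{i+1}-\pi_k-\beta E_kU_i\|_2\le Cn^{\delta-r}.$$

Hence $\|U_{i+1}-\Gamma U_i\|_2\le Cn^{\delta-r}$ with $C$ independent of $i$. For large $n$, Lemma 1 then applies to $U_0,\dots,U_{i+1}$.

After $T=\lceil\ln n/\ln\beta^{-1}\rceil$ iterations we approximate $\Gamma U_T(s^*)$, using Lemma 4 at level 0 with $G=\beta p_k(\cdot|s^*)$. The total error is at most $Cn^{\delta-r}$, while $n_1=O(nb)$ and $n_2=O(n^2b^5)$. Choose $r$ and $\delta<r$ with $1/(r-\delta)<q$. ∎

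## 6 Lower Bounds from the IID Case

We return to the original weights and release the parameters fixed in Section 3. Put $\operatorname{sg}(t)=(\operatorname{sgn}(2t_j-1))_{j\le d}$. Let $G$ be a function on $\{-1,1\}^d$ with mean zero and $|G|\le1$, and give all actions the density

$$p(t|s)=1+G(\operatorname{sg}t).$$

This density belongs to $P_2$. With $\pi=(\pi_1,\dots,\pi_m)$, quasi linearity gives

$$V^*(s^*)=f(\pi(s^*))+\frac\beta{1-\beta}\int f(\pi(t))\big(1+G(\operatorname{sg}t)\big)\,dt .$$

Call $G$ and $G'$ *separated* if some admissible $\pi$ satisfies

$$\Big|\int f(\pi(t))\,(G-G')(\operatorname{sg}t)\,dt\Big|>2\varepsilon/\beta .$$

No algorithm has error at most $\varepsilon$ for both. Consequently, among $N$ pairwise separated functions there is one that requires a string of length at least $\lfloor\log_2N\rfloor$.

**Theorem 4.** *Let $p_\gamma<1$ and let $f$ be quasi linear.*

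*(a) We always have $q(f,\gamma)\ge p^*$.*

*(b) Suppose that $p_\gamma>0$, that $\gamma_{d,j}=\gamma_j=j^{-1/p_\gamma+o(1)}$, and that $\sigma_f>\sigma_\gamma$. Then $q(f,\gamma)\ge2$. More precisely, for $L=2$, some $B$, and a sequence $\varepsilon\to0$, there are densities for which every algorithm with error $\varepsilon$ has length at least $\varepsilon^{-2+o(1)}$, however many steps it takes.*

*Proof of (a).* Take all payoffs equal to one function $g$, so that $f(\pi)=g$.

First let $d=1$ and $G=0$. Let $Z$ consist of $0$, $s^*$ and the points that the algorithm uses for $g=0$. The functions $g=\pm c\operatorname{dist}(\cdot,Z)$ are admissible and give the same output. Their integrals differ by at least $c/(n_1+2)$. Since $n_2\ge n_1$, we get $q(f,\gamma)\ge1$.

Now let $0<\tau<p_\gamma$. There are arbitrarily large odd $\nu$, and $d\ge\nu$, with $\gamma_{d,\nu}\ge\nu^{-1/\tau}$, for otherwise $p_\gamma\le\tau$. A greedy choice and Hoeffding's inequality give at least $e^{\nu/8}$ vectors $z\in\{-1,1\}^\nu$ with pairwise inner products at most $\nu/2$. Put

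$$G_z(x)=\operatorname{sgn}\sum_{j\le\nu}z_jx_j,\qquad g_z(t)=\sqrt{\gamma_{d,\nu}/\nu}\,\sum_{j\le\nu}z_jt_j .$$

Then $\|g_z\|_F\le1$. Also $\int t_jG_z(\operatorname{sg}t)\,dt=z_jc_\nu/4$, where $\nu c_\nu$ is the mean absolute value of a sum of $\nu$ random signs. Khintchine's inequality gives $c_\nu\ge(3\nu)^{-1/2}$. For $z'\ne z$ in our family,

$$\int g_z(t)\,(G_z-G_{z'})(\operatorname{sg}t)\,dt=\sqrt{\gamma_{d,\nu}/\nu}\ \frac{c_\nu}4\,(\nu-z\cdot z')\ge\frac{\sqrt{\gamma_{d,\nu}}}{14}.$$

The $G_z$ are therefore separated for $\varepsilon=c\nu^{-1/(2\tau)}$, and $c\nu$ bits are needed. Hence $q(f,\gamma)\ge2\tau$. ∎

*Proof of (b).* Choose $\sigma$, $\sigma_0$ and $\eta$ with

$$\sigma_\gamma<\sigma<\sigma_f,\qquad 1<\sigma_0<\sigma,\qquad 0<\eta<\sigma-\sigma_0,\qquad (1+\eta)/p_\gamma<2\sigma-1 .$$

*Step 1: a large Fourier coefficient.* Since $f\notin G^\sigma$, there is a real, compactly supported cutoff $\chi\in G^{\sigma_0}$ with $f\chi\notin G^\sigma$. If the Fourier transform of $f\chi$ were bounded by $\exp(-|\omega|_\infty^{1/\sigma})$ for all large $\omega$, Fourier inversion would give $f\chi\in G^\sigma$. So there are $\omega\in\mathbb R^m$ with arbitrarily large $\Omega=|\omega|_\infty$ such that

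$$\Big|\int f(y)\phi(y)\,dy\Big|\ge e^{-\ell},\qquad \phi(y)=\chi(y)e^{-i\omega\cdot y},\quad \ell=\lceil\Omega^{1/\sigma}\rceil . \tag{9}$$

After relabeling the actions and changing the sign of $\omega$, we have $\omega_1=\Omega$. Put

$$d=\lceil\ell^{1+\eta}\rceil,\qquad \theta=\sqrt{\ell/d},\qquad h=\theta/\Omega .$$

All limits below are taken as $\Omega\to\infty$.

*Step 2: the payoffs.* For $y\in\operatorname{supp}\chi$ and $z\in\{-1,1\}^d$ let

$$\pi_1(t)=y_1+h\sum_{j\le d}z_j(2t_j-1),\qquad \pi_k(t)=y_k\quad(k>1).$$

By (2), $\|\pi_1\|_F^2\le(|y_1|+hd)^2+4h^2d/\gamma_d$. Our choice of parameters gives

$$hd=O(\ell^{1+\eta/2-\sigma})\to0,\qquad h^2d/\gamma_d=\ell^{\,1-2\sigma+(1+\eta)/p_\gamma+o(1)}\to0 .$$

These payoffs are thus admissible for a fixed $B$.

Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[-1,1]$. Define a signed measure $\mu$ on $[-hd,hd]$ and a function $\kappa$ by

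$$\int\varphi\,d\mu=\mathbb E\Big[\varphi\Big(h\sum_{j\le d}\xi_j\Big)\prod_{j\le\ell}\operatorname{sgn}\xi_j\Big],\qquad \kappa(y)=\int f(y+xe_1)\,\mu(dx).$$

Let $\mathcal H$ be the span of the monomials $\prod_{j\in u}x_j$ with $|u|=\ell$. Changing signs and permuting the $\xi_j$ shows that

$$\int f(\pi(t))\,G(\operatorname{sg}t)\,dt=\kappa(y)\,G(z)\qquad\text{for all } G\in\mathcal H. \tag{10}$$

*Step 3: $\kappa$ is not too small.* We have

$$\hat\mu(\zeta)=\int e^{i\zeta x}\mu(dx)=\Big(\frac{\sin h\zeta}{h\zeta}\Big)^{d-\ell}\Big(i\,\frac{1-\cos h\zeta}{h\zeta}\Big)^{\ell},$$

and $|\hat\mu|\le1$ on the real line. For small complex $w$ we have $|\sin w/w|\ge e^{-|w|^2}$ and $|(1-\cos w)/w|\ge|w|/4$. On the disc $|\zeta-\Omega|\le\Omega/2$ we have $\theta/2\le|h\zeta|\le3\theta/2$, and $\theta\to0$. Hence, on this disc,

$$|1/\hat\mu|\le e^{9\ell/4}(8/\theta)^\ell\le\Lambda,\qquad \Lambda=(80/\theta)^\ell=\ell^{\eta\ell/2}e^{O(\ell)} .$$

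Let $P(x)$ be the Taylor polynomial of degree $\ell-1$ of $1/\hat\mu(\Omega+x)$. By Cauchy's estimate, the $j$th Taylor coefficient is at most $\Lambda(2/\Omega)^j$ in modulus. It follows that

$$|1-\hat\mu(\Omega+x)P(x)|\le3\Lambda\,(4|x|/\Omega)^\ell\qquad(x\in\mathbb R). \tag{11}$$

For $|x|\le\Omega/4$ this is obtained by summing the tail of the series. For larger $|x|$ it follows from $|P(x)|\le2\Lambda(4|x|/\Omega)^\ell$ and $\Lambda\ge1$.

Write $\chi(y)=\int\check\chi(\xi)e^{-i\xi\cdot y}d\xi$. Since $\chi\in G^{\sigma_0}$ has compact support,

$$\int|\xi_1|^j|\check\chi(\xi)|\,d\xi\le C(C\ell^{\sigma_0})^j\qquad(0\le j\le\ell).$$

Define

$$\psi(y)=\int P(\xi_1)\check\chi(\xi)e^{-i(\omega+\xi)\cdot y}d\xi=e^{-i\omega\cdot y}P(i\partial_1)\chi(y).$$

This function is supported in $\operatorname{supp}\chi$. Since $\ell^{\sigma_0}/\Omega\to0$, it satisfies $|\psi|\le C\Lambda$.

Let $\tilde\psi(y)=\int\psi(y-xe_1)\mu(dx)$. It has the same integral representation as $\psi$, with the additional factor $\hat\mu(\Omega+\xi_1)$. By (11),

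$$|\phi-\tilde\psi|\le C\Lambda(C\ell^{\sigma_0-\sigma})^\ell=o(e^{-\ell}).$$

Both $\phi$ and $\tilde\psi$ are supported in a fixed bounded set. Moreover $\int f\tilde\psi=\int\kappa\psi$. Thus (9) gives $|\int\kappa\psi|\ge e^{-\ell}/2$, and some $y\in\operatorname{supp}\chi$ satisfies

$$|\kappa(y)|\ge\kappa_0:=C^{-\ell}\ell^{-\eta\ell/2}.$$

*Step 4: counting.* The dimension of $\mathcal H$ is $N=\binom d\ell\ge(d/\ell)^\ell\ge\ell^{\eta\ell}$. By comparing volumes, its unit ball in the supremum norm contains $2^N$ functions at mutual distance at least $1/2$. By (10) they are pairwise separated for $\varepsilon=\beta\kappa_0/5$. One of them requires at least $N\ge\ell^{\eta\ell}=\varepsilon^{-2+o(1)}$ bits. ∎

Theorems 1, 3 and 4 together give the main result.

**Theorem 5.** *Let $f$ be quasi linear and let $p_\gamma<1$.*

*(a) We always have $p^*\le q(f,\gamma)\le2p^*$.*

*(b) If $\sigma_f<\sigma_\gamma$, then $q(f,\gamma)=p^*=\max(1,2p_\gamma)$.*

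*(c) If $\gamma_{d,j}=\gamma_j=j^{-1/p_\gamma+o(1)}$ with $0<p_\gamma\le1/2$, then*

$$q(f,\gamma)=\begin{cases}1&\text{if }\sigma_f<\frac12+\frac1{2p_\gamma},\\[4pt] 2&\text{if }\sigma_f>\frac12+\frac1{2p_\gamma}.\end{cases}$$

*In particular, for the weights in (c) the exponent is 1 for the Fredholm and logit smoothed Bellman equations, and 2 for the Bellman equation with at least two actions.*

## 7 Example: The Asset Pricing Model

Section 7 of RTW considers a truncated Gaussian autoregression on $[0,R]^d$. After rescaling to the unit cube, its density is $p(t|s)=\prod_jh_j(t_j|s_j)$, where

$$h_j(t|s)\ \propto\ \exp\Big(-\frac{(Rt-\alpha_{d,j}-b_dRs)^2}{2v_{d,j}}\Big).$$

Under their assumptions the numbers $\alpha_{d,j}$ and $b_d$ are bounded, and $\sup_d\sum_jj^4v_{d,j}^{-2}<\infty$. For payoffs with weights $j^{-4}$ and large $R$ they obtain about $\varepsilon^{-2}$ operations, given precomputed integrals.

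Let $R>0$ be arbitrary and take $\gamma_j=Rj^{-2}$, which corresponds to the weights $j^{-2}$ on $[0,R]^d$. Since $v_{d,j}\ge cj^2$, the functions $h_j-1$, $\partial_th_j$, $\partial_sh_j$ and $\partial_t\partial_sh_j$ are all $O(1/v_{d,j})$. Therefore

$$\|p\|_{F\otimes F}^2\le\prod_j\big(1+Cv_{d,j}^{-1}+Cj^4v_{d,j}^{-2}\big)\le C .$$

Theorem 2 applies with $p^*=1$. For payoffs in a ball of this larger space, the asset can be priced with $O(\varepsilon^{-1-\delta})$ steps and bits, using only values of the payoff and of the density. The same bound holds for a logit choice model in which each action has its own density of this form.

## 8 Conclusion

For power weights with $p_\gamma\le1/2$ we have found the exact exponent of total cost for every quasi linear $f$ whose Gevrey index differs from $\sigma_\gamma$. Below the threshold, a nonlinear problem in arbitrarily many variables has the exponent of univariate integration. Above it, the exponent doubles.

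Two cases remain open. One is the threshold $\sigma_f=\sigma_\gamma$ itself. The other is that of power weights with $1/2<p_\gamma<1$ and $\sigma_f>\sigma_\gamma$, where we know only that $2\le q(f,\gamma)\le4p_\gamma$.

The results also have limitations. The lower bound 2 concerns stored data and uses densities that are discontinuous in $t$, as $P_L$ permits. It is not a bound on running time alone. Our tables are obtained by probabilistic arguments, and we charge for their size but not for the time needed to find them. In Theorem 2 they do not depend on the payoffs or the densities. Finally, the constants are independent of $d$ but may be very large, for instance when the logit parameter $\theta$ is small.

## 9 Appendix

### 9.1 Proof of Lemma 2

*Part (a).* Let $\tau=1/(2r)$. Since $\alpha>r$, the sum $C_1=\sum_{i\ge1}2^{i-1}4^{-\alpha\tau i}$ is finite. We have

$$\sum_D\lambda_D^\tau=\sum_ux_u^\tau,\qquad x_u=(KC_1^{1/\tau})^{|u|}(|u|!)^\rho\gamma_u .$$

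Choose $\tau_0$ with $1/(2a)<\tau_0<\min(\tau,1/\rho)$. From $\sum_{|u|=\ell}\gamma_u^{\tau_0}\le(\sum_j\gamma_j^{\tau_0})^\ell/\ell!$ we get

$$\sum_ux_u^{\tau_0}\le\sum_\ell C^\ell(\ell!)^{\rho\tau_0-1}\le C .$$

Hence $\sum_l\lambda_l^\tau\le C$, and $\lambda_l\le Cl^{-2r}$.

There are $2^i-1$ sets $D$ with $u=\{1\}$ and $i_1\le i$, and each has $\lambda_D\ge c4^{-i}$. This gives $\lambda_l\ge cl^{-2}$. If $j\in u$ and $|u|=\ell$, then $\gamma_u\le C_0^\ell j^{-2a}((\ell-1)!)^{-2a}$. The last claim of (a) follows because $\rho<2a$.

*Part (c).* Polynomials are dense in $F$, and convergence in $F$ is uniform. By Fatou's lemma we may assume that the $Q_k$ are polynomials. Write $\partial_v=\prod_{j\in v}\partial_j$, and put

$$b_v^2=\sum_k\int\sup_{x_j,\ j\notin v}|\partial_vQ_k(x)|^2\,dx_v .$$

We first show that

$$\sum_v\frac{b_v^2}{2^{|v|}\gamma_v}\le M_1:=mM^2\prod_{j\ge1}(1+2\gamma_j). \tag{12}$$

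Consider one component $g=Q_k$, with $b_v$ defined for this component alone. Put $c_u=\gamma_u^{-1/2}\|g_u\|_2$. Differentiating (2) gives

$$(2^{|v|}\gamma_v)^{-1/2}b_v\le2^{-|v|/2}\sum_{w\cap v=\emptyset}\gamma_w^{1/2}c_{v\cup w}.$$

The right side is obtained from $(c_u)$ by the tensor product of the maps $(x,y)\mapsto(x+\sqrt{\gamma_j}\,y,\ y/\sqrt2)$. The $j$th map has squared norm at most $1+2\gamma_j$, because $(x+\sqrt{\gamma_j}\,y)^2\le(1+2\gamma_j)(x^2+y^2/2)$. Summing over the components proves (12).

Put $e_v=b_v^2/(2M_12^{|v|}\gamma_v)$, so that $\sum_ve_v\le1/2$. The values of $Q$ lie in a fixed compact set. On this set the $\nu$th derivative of $f$, as a multilinear form, has norm at most $A^\nu(\nu!)^\sigma$ for $\nu\ge1$ and some $A\ge1$.

Let $|u|=\ell\ge1$. Faà di Bruno's formula gives

$$\|\partial_uf(Q)\|_2\le\sum_{(v_1,\dots,v_\nu)}A^\nu(\nu!)^{\sigma-1}\,b_{v_1}\cdots b_{v_\nu},$$

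where the sum is over ordered partitions of $u$ into nonempty sets. We have used that the suprema defining the $b_{v_i}$ depend on disjoint sets of variables. There are at most $2^\ell\ell!$ ordered partitions. By the Cauchy–Schwarz inequality, with $K_0=8A^2M_1$,

$$\|\partial_uf(Q)\|_2^2\le K_0^\ell(\ell!)^{2\sigma-1}\gamma_u\sum_{(v_1,\dots,v_\nu)}e_{v_1}\cdots e_{v_\nu}.$$

Consequently,

$$\sum_{u\ne\emptyset}\frac{\|\partial_uf(Q)\|_2^2}{K_0^{|u|}(|u|!)^\rho\gamma_u}\le\sum_{\nu\ge1}\Big(\sum_ve_v\Big)^\nu\le1 . \tag{13}$$

It remains to pass to Walsh coefficients. In one variable, the part of a smooth $g$ whose last digit is $i$ is the difference of its averages over dyadic intervals of lengths $2^{-i}$ and $2^{1-i}$. By Poincaré's inequality its $L_2$ norm is at most $2^{-i}\|g'\|_2$. Taking tensor products, the part of $g$ with given $u$ and $(i_j)_{j\in u}$ has norm at most $\prod_{j\in u}2^{-i_j}\,\|\partial_ug\|_2$. With $C_2=\sum_{i\ge1}4^{-(1-\alpha)i}$ we obtain

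$$\|g\|_\lambda^2\le\|g\|^2+\sum_{u\ne\emptyset}\frac{C_2^{|u|}\|\partial_ug\|_2^2}{K^{|u|}(|u|!)^\rho\gamma_u}.$$

By (13), part (c) holds for $K\ge C_2K_0$.

*Part (b).* Apply the preceding argument with $m=1$, $f(x)=x$ and $M=1$, and use homogeneity. ∎

### 9.2 Proof of Lemma 3

We use the powering construction of Alon, Goldreich, Håstad and Peralta (1992). We also use a count by linear independence that is familiar from the list decoding of random linear codes, see Zyablov and Pinsker (1981).

Fix an integer $A$ with $A(2r-1)\ge2$. By Lemma 2(a) there is a power of two $J=n^{O(1)}$ such that the first $n^A$ Walsh functions involve only positions $(j,i)$ with $j\le J$ and $i\le\log_2J$. Number these positions by integers $0\le\nu<J^2$. To each $w_l$ with $l\le n^A$ attach the polynomial $P_l(\zeta)=\sum\zeta^\nu$ over $\mathbb F_2$, summed over the positions of $w_l$.

Let $\mathbb K$ be the field with $J^2n^{2A}$ elements. A difference of two of the $P_l$ has fewer than $J^2$ roots. We can therefore fix $\zeta\in\mathbb K$ such that the elements $y_l=P_l(\zeta)$ are distinct.

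For $z\in\mathbb K$, let $x(z)$ be the point with digit $\operatorname{tr}(z\zeta^\nu)$ in position $\nu$ and all other digits zero. Here $\operatorname{tr}$ is the trace to $\mathbb F_2$. Then $w_l(x(z))=(-1)^{\operatorname{tr}(zy_l)}$.

A *random net* is obtained by choosing independent uniform $z_1,\dots,z_{b+2}\in\mathbb K$. It consists of the $N=4n$ points $x_e=x(\sum_ie_iz_i)$, $e\in\mathbb F_2^{b+2}$. On it,

$$w_l(x_e)=(-1)^{e\cdot h(l)},\qquad h(l)=(\operatorname{tr}(z_iy_l))_{i\le b+2}. \tag{14}$$

Thus $h(l)$ is the image of $y_l$ under a uniformly random linear map. Let $X$ consist of $b$ independent random nets. We show that two properties hold with probability tending to one.

*Isolation.* Say that a net isolates $l\le n$ if $h(l)\ne h(l')$ for all other $l'\le n$. This fails with probability at most $1/4$. With probability at least $1-n4^{-b}=1-1/n$, every $l\le n$ is isolated by some net.

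*Small fibers.* For $j\le Ab$, let $I_j$ be the set of indices of the block $\Delta_j$. Let $Z_j$ be the largest number of $l\in I_j$ with the same $h(l)$ on a given net. Fix an integer $k\ge2/\delta$. Then $Z_j^k$ is at most the number of $k$-tuples from $I_j$ on which $h$ is constant.

Suppose that the elements $y_l$ of a tuple have an affine span over $\mathbb F_2$ of dimension $\nu-1$. Then $h$ is constant on the tuple with probability $N^{1-\nu}$. There are at most $C_k2^{j\nu}$ such tuples, since after an affine basis has been chosen each other entry has at most $2^{\nu-1}$ possible values. Hence

$$\mathbb EZ_j^k\le C_kN\max(1,2^j/N)^k .$$

By Markov's inequality, with probability $1-O(b^2/n)$ all nets satisfy

$$Z_j\le n^\delta\max(1,2^j/n)\qquad(0\le j\le Ab). \tag{15}$$

Fix nets with both properties. Assign to each $l\le n$ a net that isolates it, and define the $l$th coefficient of $\mathcal Rv$ as the mean of $vw_l$ over that net. By (14), $\mathcal R$ is the identity on $W_n$. The functions assigned to one net are orthonormal on it, so Bessel's inequality gives $\|\mathcal Rv\|_2\le\|v\|_X$.

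By (14), the mean square of $\Delta_jg$ on a net is

$$\sum_{h_0}\Big(\sum_{l\in I_j,\ h(l)=h_0}\hat g_l\Big)^2\le Z_j\|\Delta_jg\|_2^2 .$$

With (15) this yields

$$\|\Delta_jg\|_X\le\sqrt b\,n^{\delta/2}\max(1,2^j/n)^{1/2}\|\Delta_jg\|_2 . \tag{16}$$

Summing over $j\le b$ proves the rest of (a).

If $g$ is continuous and $\|g\|_\lambda<\infty$, its Walsh series converges absolutely. Its sum on $[0,1)^d$ is $g$, because the dyadic averages of $g$ converge uniformly. The terms with $l>n^A$ contribute at most

$$\Big(\sum_{l>n^A}\lambda_l\Big)^{1/2}\|g\|_\lambda\le Cn^{-1}\|g\|_\lambda$$

at each point. Sum (16) over $i<j\le Ab$, using (4) and $r>1/2$. This gives the first bound in (b). The second follows from

$$g-\mathcal Rg=(g-\Pi_bg)-\mathcal R(g-\Pi_bg).$$

For (c), store the values $h(l)$, $l\le n$, for all nets, together with the assignment of nets. Store also $\zeta$, the $z_i$ and a polynomial defining $\mathbb K$. From these, each coordinate of a point is generated with $O(b^3)$ operations. By (14), applying $\mathcal R$ takes one fast Walsh–Hadamard transform of length $N$ per net. Evaluation takes the same, after coefficients with equal $h(l)$ have been added. ∎
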